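\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}

\title[Quadratic programs with equilibrium constraints on a ball]{Quadratic programs with equilibrium constraints on a ball: polylogarithmic relaxation order and quasi-polynomial approximation}
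\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study mathematical programs with equilibrium constraints whose variables lie in unit balls and whose data are quadratic polynomials bounded there. The numbers of variables and constraints are arbitrary, and nothing is assumed convex. Fix an additive accuracy and a penalty parameter for the lower-level constraints. We prove that a joint+marginal semidefinite relaxation of polylogarithmic order certifies a polynomial minorant of the value function that is, up to this accuracy, at least the penalized value function everywhere. If the penalty is exact at one nearly optimal point, we also solve the perturbed program globally in randomized time $L^{O(\log L)}$, where $L$ is the input length. This time is optimal under the Gap Exponential Time Hypothesis. Both upper bounds come from replacing the lower-level variable by quasi-polynomially many affine functions of the upper-level variable.
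\end{abstract}

\maketitle

\section{Introduction}

In a mathematical program with equilibrium constraints (MPEC), a decision is feasible only if it passes a test against all points of a set that itself depends on the decision. The model contains bilevel, semi-infinite and min--max optimization, as well as optimization over the solutions of a variational inequality; see \cite{LPR}. For polynomial data there are globally convergent methods based on semidefinite programming (SDP), among them \cite{HKN,HN,JLLP,JLP,Las12,NWY}. Their convergence theorems do not say whether the cost can be kept below an exponential in the dimension. For exact solutions this is not to be expected: quadratic programs are NP-hard with one level, and polynomial bilevel programs are $\Sigma_2^p$-hard \cite{BLPV}.

We consider the problem in the form given by Jiao, Lee and Pham \cite{JLP}. With $z=(x,y)\in\R^n\times\R^m$ and $N:=n+m\ge2$, it reads
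\begin{equation}\tag{MPEC}
f_*:=\inf\{f(z) : z\in A\cap B,\ \ \varphi(z,v)\ge0\ \ \forall v\in B(x)\},
\end{equation}
where $A=\{g_1\ge0,\dots,g_r\ge0\}$, $B=\{h_1\ge0,\dots,h_s\ge0\}$ and $B(x)=\{v:(x,v)\in B\}$. Those authors approximate the value function $J(z):=\inf_{v\in B(x)}\varphi(z,v)$ from below by polynomials of degree $2k$, obtained from Lasserre's joint+marginal relaxation \cite{Las10}. They then pass to the perturbed problem
\begin{equation}\tag{P$_\epsilon$}
\inf\{f(z): z\in\Omega,\ \ g_i(z)\ge-\epsilon,\ \ h_j(z)\ge-\epsilon,\ \ J(z)\ge-\epsilon\}
\end{equation}
on a simple compact set $\Omega$. They show that some order $k$, for which no bound is given, yields a feasible point of (P$_\epsilon$) with value at most $f_*+\epsilon$. This raises two questions. How does the order needed to approximate $J$ grow with the dimension? And what is the true cost of finding such a point?

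We answer both for quadratic data on the unit ball $\Omega$, scaled as in assumption (H1) below so that every polynomial is bounded there by an absolute constant. The conditioning of the lower level enters through one number $\lambda\ge1$, the parameter of the penalized value function
\begin{equation}\label{eq:Jl}
J_\lambda(z):=\min_{\|v\|\le1}\Big\{\varphi(z,v)+\lambda\max_j\,[-h_j(x,v)]_+\Big\}.
\end{equation}
Always $J_\lambda\uparrow J$ as $\lambda\to\infty$. If the $h_j(x,\cdot)$ are concave and have a Slater point with margin $\rho$, then $J_\lambda=J$ for $\lambda\ge8/\rho$. Our results are the following.
\begin{itemize}
\item[(i)] Add the ball constraints, and their products with each other and with the $h_j$, to the joint+marginal relaxation. At an order polynomial in $\lambda/\epsilon$, $\log s$ and $\log N$, it has a feasible polynomial $p$ with $J_\lambda-\epsilon\le p\le J$ on all of $\Omega$ (Theorem~\ref{thm:sdp}).
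\item[(ii)] Suppose $J_\lambda\ge-\epsilon/2$ at one point of $A\cap B$ with value at most $f_*+\epsilon/2$. Then a feasible point of (P$_\epsilon$) with value at most $f_*+\epsilon$ can be found in randomized time
\[
N^{O((\lambda/\epsilon)^{24}\log(r+s+2))}\,L^{O(1)},
\]
where $L$ is the input length. Continuity of $J$ is not needed (Theorem~\ref{thm:alg}).
\item[(iii)] For some fixed $\epsilon$ and $\lambda$, time $L^{o(\log L)}$ is impossible in (ii) unless the Gap Exponential Time Hypothesis fails (Theorem~\ref{thm:hard}).
\end{itemize}
The accuracy is additive and relative to the size of the data on the ball. The bounds are therefore informative when $\lambda/\epsilon$ is fixed or grows slowly. They say nothing useful when $\epsilon$ must be of order $N^{-1/2}$, as it must to resolve individual coordinates of a typical unit vector.

Behind (i) and (ii) is an approximate quantifier elimination that does not raise the degree (Theorem~\ref{thm:affine}). As far as a given family of quadratics can tell, every $v$ may be replaced by $Rz+c$, with $R$ from a list of polynomial size and $c$ from a list of quasi-polynomial size. The substituted polynomials are again quadratic, so the step can be repeated for any fixed number of levels (Corollary~\ref{cor:levels}).

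The closest earlier results that we know have a single level. Systems of $\nu$ quadratics can be solved in polynomial time for fixed $\nu$ \cite{Bar,Bie,GP}, with exponent linear in $\nu$ in \cite{GP}; Basu and Zell \cite{BZ} point out that no efficient quantifier elimination was known even then. Over a simplex, quasi-polynomial schemes follow by replacing each point by a sparse one \cite{DFMS,LMM}. That fails on the ball, where a fixed list of points approximating $\max_v\langle z,v\rangle$ for all $z$ must be exponentially long. For SDP hierarchies, the general bound on the sphere needs an order proportional to the dimension \cite{FF}, while logarithmic order suffices for certain problems from quantum information \cite{BCY,BH17}. We know of no earlier subexponential bound for the class in (i) and (ii).

Several tools are borrowed. Substituting maps for a quantified variable is the idea of affine decision rules \cite{BGGN} and of the polynomial extensions in \cite{HN}. Our greedy argument is modelled on weak regularity \cite{FK}. The two nets in Lemma~\ref{lem:nets} are known \cite{ACHKN,BH15,LRS}. Lemma~\ref{lem:local} adapts conditioning of pseudo-expectations \cite{BKS,BRS} and stochastic localization \cite{Eld}, and the proof of (i) uses Aaronson's shadow tomography theorem \cite{Aar}. The reduction in (iii) uses blocks of square-root size, as in \cite{AIM}.

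Section~\ref{sec:prel} collects the matrix estimates. Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:concl} lists what is left open.

\section{Preliminaries}\label{sec:prel}

We write $\Ball^d$ for the closed Euclidean unit ball and $[t]_+=\max\{t,0\}$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle X,Y\rangle=\tr(X^TY)$. A symmetric matrix splits as $X=X_+-X_-$ into its positive and negative parts. A \emph{quadratic} is a polynomial $q(u)=(1,u)^TM(1,u)$ with $M$ symmetric, and $\|q\|:=\|M\|$. Up to absolute factors, this is the maximum of $|q|$ on the unit ball. Constants in $O(\cdot)$ are absolute, and $\delta$ is always the reciprocal of an integer at least $2$.

Algorithms receive rational data and are measured in the bit model. We use two standard facts. First, the points of $\Ball^d$ on the grid of mesh $\delta/\lceil\sqrt d\,\rceil$ form a $\delta$-net with $O(1/\delta)^d$ elements. Second, for a symmetric $X$ with $\|X\|\le1$ one can compute in polynomial time a matrix
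\[
\widehat X=U\Delta U^T,\qquad \|\widehat X\|\le1,\qquad \|\widehat X-X\|\le\delta^2,
\]
with $U$ rational orthogonal and $\Delta$ rational diagonal. (Write an approximate eigenbasis as a product of Householder reflections and round their normal vectors.)

In the next two lemmas $H_1,\dots,H_\nu$ are symmetric $m\times m$ matrices of norm at most $1$. Put $\cH:=\conv\{\pm H_j\}$, and let $\cH_t\subset\cH$ be the set of averages of $t$ matrices from $\{0,\pm H_j\}$. Thus $|\cH_t|\le(2\nu+1)^t$. Let $\Gamma(Z):=e^Z/(1+\tr e^Z)$.

\begin{lemma}\label{lem:nets}
Let $t\ge32\delta^{-2}\ln(4m)$.
\begin{itemize}
\item[(i)] Every $Y\in\cH$ is within $\delta$ of some $X\in\cH_t$.
\item[(ii)] For every $\Sigma\succeq0$ with $\tr\Sigma\le1$ there is $X\in\cH_t$ with $|\langle H_j,\Sigma-\Gamma(\delta tX/2)\rangle|\le\delta$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $X$ be the average of $t$ independent matrices with values in $\{\pm H_j\}$ and mean $Y$. The matrix Hoeffding inequality \cite[Theorem~1.3]{Tro} bounds the probability of $\|X-Y\|\ge\delta$ by $2me^{-\delta^2t/32}<1$.

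(ii) The function $V(Z)=\ln(1+\tr e^Z)-\langle Z,\Sigma\rangle$ is nonnegative, and $V(0)=\ln(1+m)$. Put $\eta=\delta/2$, and suppose $\langle H,\Sigma-\Gamma(Z)\rangle>\delta$ for some $H\in\{\pm H_j\}$. The Golden--Thompson inequality $\tr e^{Z+\eta H}\le\tr(e^Ze^{\eta H})$ and $e^{\eta H}\preceq I+\eta H+\eta^2I$ give
\[
V(Z+\eta H)\le V(Z)+\eta\langle H,\Gamma(Z)-\Sigma\rangle+\eta^2\le V(Z)-\delta^2/4 .
\]
Starting from $Z=0$, at most $t$ such steps are possible. Pad the resulting sum with zeros.
\end{proof}

If a matrix is applied to one vector only, the number of terms need not depend on $m$.

\begin{lemma}\label{lem:pos}
Let $Z$ be symmetric, with $\|Z\|\le1$ and within $\delta^2$ of $\cH$. For every $w\in\R^m$ there is $X\in\cH_{\delta^{-4}}$ with $\|(\widehat X_+-Z_+)w\|\le5\delta\|w\|$.
\end{lemma}

\begin{proof}
Take $Y\in\cH$ within $\delta^2$ of $Z$, and a random average $X$ of $\delta^{-4}$ independent terms with mean $Y$. For a fixed vector $a$ we have $\Ex\|(X-Y)a\|^2\le\delta^4\|a\|^2$, hence $\Ex\|(\widehat X-Z)a\|\le3\delta^2\|a\|$.

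Cut $[-1,1]$ into $\delta^{-2}$ equal intervals with midpoints $\theta_i$, and decompose $w=\sum_iw_i$ along the corresponding spectral subspaces of $Z$. Then $\|(Z-\theta_iI)w_i\|\le\delta^2\|w_i\|$. Since $[\cdot]_+$ is $1$-Lipschitz, every symmetric $M$ satisfies $\|(M_+-[\theta]_+I)a\|\le\|(M-\theta I)a\|$. Therefore
\[
\Ex\|(\widehat X_+-Z_+)w_i\|\le\Ex\|(\widehat X-\theta_iI)w_i\|+\|(Z-\theta_iI)w_i\|\le5\delta^2\|w_i\|.
\]
Sum over $i$ and use $\sum_i\|w_i\|\le\|w\|/\delta$.
\end{proof}

\begin{lemma}\label{lem:noise}
There is an absolute constant $C_0$ with the following property. Let $K\ge2$, $\Sigma\succeq0$, $\tr\Sigma\le1$ and $\|\Sigma\|\le\delta^2/(C_0\ln K)$. Let $\xi=\Sigma^{1/2}\sigma$, where $\sigma$ has independent uniform $\pm1$ entries. Given at most $K$ symmetric matrices $H$ and at most $K$ vectors $b$, all of norm at most $1$, with probability at least $1/2$ all of them satisfy
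\[
|\xi^TH\xi-\langle H,\Sigma\rangle|\le\delta,\qquad |b^T\xi|\le\delta .
\]
\end{lemma}

\begin{proof}
For $M=\Sigma^{1/2}H\Sigma^{1/2}$, both $\|M\|$ and $\|M\|_F^2$ are at most $\|\Sigma\|$. By the Hanson--Wright inequality \cite{RV}, the event $|\sigma^TM\sigma-\tr M|>\delta$ has probability at most
\[
2\exp\big(-c\min\{\delta^2/\|M\|_F^2,\ \delta/\|M\|\}\big)\le2K^{-cC_0}
\]
for an absolute $c>0$. By Hoeffding's inequality, $|b^T\xi|>\delta$ has probability at most $2K^{-C_0/2}$. Take a union bound.
\end{proof}

Finally we quote the shadow tomography theorem in matrix language. One may take real parts in the original statement, and round its outputs so that there are finitely many.

\begin{theorem}[Aaronson \cite{Aar}]\label{thm:shadow}
Let $M_1,\dots,M_K$ be symmetric $d\times d$ matrices with $0\preceq M_i\preceq I$, and let $0<\zeta<1/2$. There are an integer $t$, bounded by a fixed polynomial in $1/\delta$, $\log K$, $\log d$ and $\log(1/\zeta)$, and finitely many matrices $\Pi_\alpha\succeq0$ of order $d^t$, indexed by points $\alpha\in[0,1]^K$ and summing to $I$, with the following property. For every $\varrho\succeq0$ of trace $1$, the sum of $\langle\Pi_\alpha,\varrho^{\otimes t}\rangle$ over those $\alpha$ with $\max_i|\alpha_i-\langle M_i,\varrho\rangle|>\delta$ is at most $\zeta$.
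\end{theorem}

\section{The main results}\label{sec:main}

From now on $\Omega=\Ball^N$, $0<\epsilon\le1/2$ and $\lambda\ge1$. We make the following assumption, which bounded quadratic problems satisfy after rescaling.
\begin{enumerate}
\item[(H1)] \emph{The polynomials $f,g_i,h_j,\varphi$ are quadratics of norm at most $1$. Moreover $A\cap B\subset\Ball^N$, and $B(x)\subset\Ball^m$ for all $x\in\Ball^n$.}
\end{enumerate}

\begin{lemma}\label{lem:pen}
Under {\rm(H1)}, the function $J_\lambda$ in \eqref{eq:Jl} is continuous and $J_\lambda\uparrow J$ pointwise on $\Ball^N$. Let $z=(x,y)\in\Ball^N$. If the $h_j(x,\cdot)$ are concave and $\min_jh_j(x,v_0)\ge\rho>0$ for some $v_0$, then $J_\lambda(z)=J(z)$ for $\lambda\ge8/\rho$.
\end{lemma}

\begin{proof}
Continuity, monotonicity in $\lambda$ and $J_\lambda\le J$ are clear. If $\lim_\lambda J_\lambda(z)$ is finite, a cluster point $v$ of the minimizers lies in $B(x)$ and has $\varphi(z,v)\le\lim_\lambda J_\lambda(z)$. This proves convergence. For the last claim, let $v\in\Ball^m$ and $t=\max_j[-h_j(x,v)]_+$. The point $(\rho v+tv_0)/(\rho+t)$ lies in $B(x)$, within $2t/\rho$ of $v$, and $\varphi(z,\cdot)$ is $4$-Lipschitz on $\Ball^m$.
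\end{proof}

\subsection{Eliminating the lower-level variable by affine maps}

In the next theorem the sizes of the lists do not depend on $N$. The number of linear parts does not depend on $m$ or $K$ either.

\begin{theorem}\label{thm:affine}
Let $\nu,K\ge2$. Let $H_1=I,H_2,\dots,H_\nu$ be symmetric $m\times m$ matrices, $G_1,\dots,G_\nu$ be $m\times N$ matrices, and $b_1,\dots,b_K\in\R^m$, all of norm at most $1$. Put $W:=\log K+\log\nu\,\log(2m)$. There are finite sets $\cR\subset\R^{m\times N}$ and $\cC\subset\R^m$, whose elements have norm $O(1/\epsilon)$, with
\[
\log|\cR|=O(\epsilon^{-6}\log\nu),\qquad \log|\cC|=O(\epsilon^{-6}W),
\]
and with the following property. For all $z\in\Ball^N$ and $v\in\Ball^m$ there are $R\in\cR$ and $c\in\cC$ such that $v'=Rz+c$ satisfies, for all $i$ and $j$,
\[
|v'^TH_jv'-v^TH_jv|\le\epsilon,\qquad |(v'-v)^TG_jz|\le\epsilon,\qquad |b_i^T(v'-v)|\le\epsilon .
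\]
A randomized algorithm produces such sets with probability at least $1-\epsilon$, in time polynomial in the input length and in $\exp(\epsilon^{-6}W)$.
\end{theorem}

\begin{proof}
We obtain errors $O(\delta)$, and then take for $\delta$ a small multiple of $\epsilon$. The vector $v'$ will be a sum $w+\xi$. The part $w$ is built greedily and reproduces the terms linear in $v$. The part $\xi$ is a sample of noise that corrects the quadratic terms.

\smallskip\noindent\emph{Step 1: a dictionary.}
Put $t=\lceil32\delta^{-2}\ln(4m)\rceil$ and $D=\lceil C_0\delta^{-2}\ln(K+2\nu)\rceil$. For $X\in\cH_t$, select from the computed eigenbasis of $\widehat X$ the vectors belonging to the $D$ most negative eigenvalues, or to all negative eigenvalues if there are fewer than $D$. Let $P_X$ be the orthogonal projector onto their span. Let $\cD$ consist of the vectors $\pm b_i$ and of a $\frac12$-net of the unit ball of the range of each $P_X$. Then $\log|\cD|=O(\delta^{-2}W)$. Set
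\[
\cS:=\conv\{P_X/D : X\in\cH_t\}.
\]
Every $\Sigma\in\cS$ satisfies $0\preceq\Sigma\preceq I/D$ and $\tr\Sigma\le1$.

\smallskip\noindent\emph{Step 2: greedy moves.}
A \emph{move} replaces $w\in\R^m$ by $w+\delta d$, where $d$ is one of
\[
\text{(a) }\ \pm G_jz,\qquad\text{(b) }\ a\in\cD,\qquad\text{(c) }\ -\tfrac12\widehat X_+w\ \text{ with }X\in\cH_{\delta^{-4}}.
\]
A fixed sequence of at most $\delta^{-2}$ moves, started at $0$, produces an affine function $w=Rz+c_0$. A move of kind (c) multiplies $R$ and $c_0$ by the contraction $I-\frac\delta2\widehat X_+$, so $\|R\|,\|c_0\|\le1/\delta$. Moves of kind (b) do not affect $R$, and moves of kind (a) do not affect $c_0$. Hence the sets $\cR$ of all such $R$ and $\cC_0$ of all such $c_0$ satisfy
\[
\log|\cR|=O(\delta^{-6}\log\nu),\qquad\log|\cC_0|=O(\delta^{-6}W).
\]

Now fix $z\in\Ball^N$ and $v\in\Ball^m$. Start at $w=0$ and make a move as long as one has $\langle v-w,d\rangle>\delta$. While $\|v-w\|\le1$ we have $\|w\|\le2$ and $\|d\|\le1$, so the move lowers $\|v-w\|^2$ by more than $\delta^2$. The process therefore stops within $\delta^{-2}$ moves. At that point $u:=v-w$ has norm at most $1$, and
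\begin{gather}
|u^TG_jz|\le\delta,\qquad|b_i^Tu|\le\delta,\label{eq:lin}\\
\|P_Xu\|\le2\delta\quad(X\in\cH_t),\qquad u^T\widehat X_+w\ge-2\delta\quad(X\in\cH_{\delta^{-4}}).\label{eq:stop}
\end{gather}

\smallskip\noindent\emph{Step 3: the quadratic defect is matched by an element of $\cS$.}
For symmetric $Y$ put
\[
\omega(Y):=v^TYv-w^TYw=u^TY(u+2w).
\]
We claim that some $\Sigma\in\cS$ satisfies
\begin{equation}\label{eq:defect}
|\omega(H_j)-\langle H_j,\Sigma\rangle|=O(\delta)\quad\text{for all }j.
\end{equation}

Let $X\in\cH_t$. If $\widehat X$ has at least $D$ negative eigenvalues, let $-\theta$ be the $D$-th smallest one; otherwise let $\theta=0$. In both cases $0\le\theta\le1$ and $\langle\widehat X,P_X/D\rangle\le-\theta$. The matrix $Z=(\widehat X+\theta I)/2$ has norm at most $1$ and satisfies $Z_-=Z_-P_X$. It is within $\delta^2$ of $\cH$, because $H_1=I$. Lemma~\ref{lem:pos} and \eqref{eq:stop} give $u^TZ_+w\ge-12\delta$. Since $\|u+2w\|=\|v+w\|\le3$,
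\[
\omega(Z)=u^TZ_+u+2u^TZ_+w-(Z_-P_Xu)^T(u+2w)\ge-30\delta .
\]
Also $\omega(I)\le\|v\|^2\le1$, and so
\[
\omega(\widehat X)=2\omega(Z)-\theta\,\omega(I)\ge-\theta-60\delta\ge\langle\widehat X,P_X/D\rangle-60\delta .
\]
By Lemma~\ref{lem:nets}(i), every $Y\in\cH$ is within $2\delta$ of some such $\widehat X$. Thus
\[
\max_{Y\in\cH}\ \min_{\Sigma\in\cS}\ \big(\langle Y,\Sigma\rangle-\omega(Y)\big)\le O(\delta).
\]
Exchanging the maximum and the minimum, and using $\pm H_j\in\cH$, proves \eqref{eq:defect}.

\smallskip\noindent\emph{Step 4: finitely many noise vectors.}
For each $X\in\cH_t$, compute the numbers $\langle H_j,\Gamma(\delta tX/2)\rangle$ within $\delta$. By linear programming, find $\Sigma_X\in\cS$ for which the numbers $\langle H_j,\Sigma_X\rangle$ are closest to them in the maximum norm. By Lemma~\ref{lem:nets}(ii), for every $\Sigma\in\cS$ there is an $X$ with $|\langle H_j,\Sigma-\Sigma_X\rangle|\le4\delta$ for all $j$.

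For each $X$ draw $M$ independent vectors $\xi=\Sigma_X^{1/2}\sigma$. Fix $X$ and points $a_1,\dots,a_{2\nu}$ of a $\delta$-net of $\Ball^m$. Except with probability $2^{-M}$, one of these vectors satisfies the conclusion of Lemma~\ref{lem:noise} for all $H_j$, $b_i$ and $a_l$; in particular $\|\xi\|^2\le1+\delta$. For a suitable $M=O(\nu m\log(1/\delta)+\log|\cH_t|)$, with probability at least $1-\delta$ this holds for all $X$ and all such tuples at once.

Round the samples within $\delta$, discard those of norm above $2$, and call the resulting set $\Xi$. Then $\log|\Xi|=O(\delta^{-2}W)$. For all $\Sigma\in\cS$ and all $a_1,\dots,a_{2\nu}\in\Ball^m$, some $\xi\in\Xi$ satisfies
\begin{equation}\label{eq:xi}
|\xi^TH_j\xi-\langle H_j,\Sigma\rangle|+|b_i^T\xi|+|a_l^T\xi|=O(\delta)\quad\text{for all }i,j,l.
\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.}
Let $\cC=\cC_0+\Xi$. Given $z$ and $v$, take $w$ and $\Sigma$ from Steps 2 and 3. Take $\xi$ from \eqref{eq:xi}, with the vectors $G_jz$ and $H_jw/2$ as the $a_l$. Then $v'=w+\xi$ has the required form. Since $v'-v=\xi-u$, the two linear estimates follow from \eqref{eq:lin} and \eqref{eq:xi}. By \eqref{eq:defect} and \eqref{eq:xi},
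\[
v'^TH_jv'=w^TH_jw+2\xi^TH_jw+\xi^TH_j\xi=w^TH_jw+\omega(H_j)+O(\delta)=v^TH_jv+O(\delta).
\]
The sets $\cR$ and $\cC$ were constructed without reference to $z$ or $v$, by enumeration, matrix computations and linear programming on lists of length $\exp O(\delta^{-6}W)$. This gives the running time.
\end{proof}

\begin{definition}
Let $\nu,K\ge2$ and $\Lambda\ge1$. A function has \emph{type} $(\nu,K,\Lambda)$ if it equals $F(q_1,\dots,q_K)$, where the $q_i$ are quadratics of norm at most $1$ with at most $\nu$ distinct homogeneous parts of degree two, and $F\colon\R^K\to\R$ is $\Lambda$-Lipschitz for the maximum norm. In statements about algorithms, $F$ is a formula built from rational affine operations, $\min$ and $\max$.
\end{definition}

\begin{proposition}\label{prop:elim}
Let $\Phi(z,v)$ have type $(\nu,K,\Lambda)$, and put $\tau=\Lambda/\epsilon$. There is a function $\Psi(z)$ of type $(\nu',K',\Lambda')$ with
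\[
0\le\Psi(z)-\min_{v\in\Ball^m}\Phi(z,v)\le\epsilon\qquad(\|z\|\le1),
\]
where
\[
\log\nu'=O(\tau^6\log\nu),\qquad\log K'=O\big(\tau^6(\log K+\log\nu\log2m)\big),\qquad\Lambda'=O(\Lambda\tau^2).
\]
It can be computed with probability at least $1-\epsilon$, in time polynomial in the input length and in the bound on $K'$. If there is no variable $z$, one also obtains a rational $2\epsilon$-minimizer of $\Phi$ on $\Ball^m$. The event of success depends on the $q_i$ and $\tau$ but not on $F$.
\end{proposition}

\begin{proof}
Write $q_i(z,v)=v^TH_iv+2v^TG_iz+2b_i^Tv+q_i(z,0)$. There are at most $\nu$ distinct pairs $(H_i,G_i)$. Add the pair $(I,0)$ and apply Theorem~\ref{thm:affine} with accuracy $\epsilon'=1/(8\tau)$. Put
\[
\widetilde\Phi(z,v):=\Phi(z,v)+3\Lambda\big[\|v\|^2-1\big]_+,\qquad\Psi(z):=\min_{R\in\cR,\ c\in\cC}\widetilde\Phi(z,Rz+c).
\]
If $t=\|v\|>1$, then $|q_i(z,v)-q_i(z,v/t)|\le(t^2-1)+4(t-1)\le3(t^2-1)$. Hence $\widetilde\Phi(z,v)\ge\Phi(z,v/t)$, which gives the lower bound on $\Psi$. Replacing a minimizer $v$ by its $v'$ changes each $q_i$ by at most $5\epsilon'$ and adds a penalty of at most $3\Lambda\epsilon'$. This gives the upper bound.

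The quadratics $q_i(z,Rz+c)$ and $\|Rz+c\|^2$ have norm $O(\tau^2)$, and their parts of degree two do not depend on $c$. Dividing them by a common factor gives the stated type. If there is no $z$, project the best $c$ radially onto the ball and round it.
\end{proof}

\begin{corollary}\label{cor:levels}
Fix $\ell$. Let $\Phi$ have type $(K,K,\Lambda)$ in $d\ge2$ variables, divided into blocks $u_1,\dots,u_\ell$ that each range over a unit ball. Then $\min_{u_1}\max_{u_2}\min_{u_3}\cdots\Phi$ can be computed within $\epsilon$, with probability at least $3/4$, in time $d^{(\Lambda/\epsilon)^C\log K}L^C$, where $C$ depends only on $\ell$.
\end{corollary}

\begin{proof}
Eliminate the blocks from the inside out by Proposition~\ref{prop:elim}, with accuracy $\epsilon/(2\ell)$, changing sign for a maximum. The outer blocks, divided by $\ell$, lie in a unit ball, and this scaling costs a factor $\ell^2$ in $\Lambda$. Each step multiplies $\log\nu$, $\log K+\log\nu\log d$ and $\Lambda/\epsilon$ by at most a bounded power of $\Lambda/\epsilon$.
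\end{proof}

\subsection{SDP relaxations of polylogarithmic order}

Put $\beta_1=1-\|z\|^2$ and $\beta_2=1-\|v\|^2$. Let $T_k$ be the cone of polynomials $\sigma_0+\sigma_1\beta_1+\sigma_2\beta_2+\sigma_3\beta_1\beta_2$, where the $\sigma_i$ are sums of squares in $(z,v)$ and each summand has degree at most $2k$. Set
\[
Q_k:=T_k+\sum_{j=1}^sh_j(x,v)\,T_{k-1}.
\]
For a probability measure $\mu$ on $\Ball^N$, the joint+marginal relaxation of order $k$ is the SDP
\begin{equation}\label{eq:sdp}
\sup\Big\{\int p\,d\mu\ :\ p\in\R[z]_{2k},\ \ \varphi-p\in Q_k\Big\}.
\end{equation}
This is the relaxation of \cite{JLP,Las10}, with balls in place of a box and with the redundant products of constraints added. Every feasible $p$ satisfies $p\le J$ on $\Ball^N$.

A \emph{pseudo-expectation of order $k$} is a linear functional $E$ on $\R[z,v]_{2k}$ with $E1=1$ and $E\ge0$ on $Q_k$. For monomials $a,b$ of degree at most $k$, telescoping gives $1-a^2\in T_k$, and then
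\[
2\pm2ab=(a\pm b)^2+(1-a^2)+(1-b^2)\in T_k .
\]
So a functional that is nonnegative on $T_k$ and vanishes at $1$ is zero.

Since $T_tQ_{k-t}\subset Q_k$, we may \emph{condition} $E$ on a finite partition $1=\sum_\alpha\pi_\alpha$ with $\pi_\alpha\in T_t$. This means choosing $\alpha$ with probability $E\pi_\alpha$ and passing to $E_\alpha:=E(\pi_\alpha\,\cdot)/E\pi_\alpha$. The result is a random pseudo-expectation of order $k-t$. Its mean is $E$, because by the preceding observation the terms with $E\pi_\alpha=0$ contribute nothing.

With $u=(z,v)/\sqrt2$, define $\bar u(E)=Eu$ and $\Sigma(E)=E(u-\bar u)(u-\bar u)^T$. Then $\Sigma\succeq0$ and $\|\bar u\|^2+\tr\Sigma\le1$.

\begin{lemma}\label{lem:local}
Let $E$ have order $k>t\ge1$. There is a random pseudo-expectation $E'$ of order $k-t$, taking finitely many values, with mean $E$ and $\Ex\|\Sigma(E')\|_F^2\le2/t$.
\end{lemma}

\begin{proof}
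For a sign vector $\sigma$ put
\[
\pi_\sigma=\tfrac12(1+\sigma^Tu)^2+\tfrac12(1-\|u\|^2)=1+\sigma^Tu+\tfrac12\big((\sigma^Tu)^2-\|u\|^2\big)\in T_1 .
\]
The average of $\pi_\sigma$ over all $\sigma$ is $1$, so these polynomials, divided by their number, form a partition. Condition on it. With $d_\sigma=E(\pi_\sigma(u-\bar u))$, the expected increase of $\|\bar u\|^2$ is
\[
g=\avg_\sigma\|d_\sigma\|^2/E\pi_\sigma ,
\]
where terms with $E\pi_\sigma=0$ are zero. The part of $d_\sigma$ that is odd in $\sigma$ is $\Sigma\sigma$. Hence $\avg_\sigma\langle d_\sigma,\Sigma\sigma\rangle=\|\Sigma\|_F^2$. The matrix $M=Euu^T$ has $\|M\|_F\le1$, so
\[
\avg_\sigma(E\pi_\sigma)\|\Sigma\sigma\|^2=\|\Sigma\|_F^2+\sum_{i\ne j}M_{ij}(\Sigma^2)_{ij}\le2\|\Sigma\|_F^2 .
\]
The Cauchy--Schwarz inequality now gives $g\ge\frac12\|\Sigma\|_F^2$. Condition $t$ times in succession. Since $\|\bar u\|^2\le1$ throughout, the expected value of $\|\Sigma\|_F^2$ is at most $2/t$ before at least one of these steps. Stop there.
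\end{proof}

\begin{theorem}\label{thm:sdp}
Assume {\rm(H1)}. For an absolute constant $C$, there are an order
\[
k\le C\Big(\frac\lambda\epsilon\,\log(s+N)\Big)^{C}
\]
and a polynomial $p\in\R[z]_{2k}$ such that $\varphi-p\in Q_k$ and $J_\lambda-\epsilon\le p\le J$ on $\Ball^N$. In particular, if $J_\lambda=J$, then for every $\mu$, every $\epsilon$-optimal solution of \eqref{eq:sdp} at this order is within $2\epsilon$ of $J$ in $L_1(\mu)$.
\end{theorem}

\begin{proof}
The plan is to round a dual solution to a point $(z',v')$. We cannot arrange that $z'$ is distributed according to the marginal. It is enough to preserve the values of the quadratics that determine $J_\lambda$.

\smallskip\noindent\emph{Step 1: a partition in the variable $z$.}
The function minimized in \eqref{eq:Jl} has type $(s+1,s+1,2\lambda)$. Proposition~\ref{prop:elim} gives quadratics $a=(a_1,\dots,a_K)$ in $z$, of norm at most $1$, and a $\Lambda$-Lipschitz $F$ such that
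\begin{equation}\label{eq:FJ}
J_\lambda(z)\le F(a(z))\le J_\lambda(z)+\epsilon/4\qquad(z\in\Ball^N).
\end{equation}
Here $\log K$ and $\Lambda$ are polynomially bounded in $\lambda/\epsilon$ and $\log(s+N)$, and we may assume $\Lambda\ge\lambda$. Let $\delta$ be a small multiple of $\epsilon/\Lambda$. Let $\kappa=O(\log K)$ be a power of two with $2^\kappa\ge2K$.

The matrix $\varrho(z)=\frac12(1,z)(1,z)^T\oplus\frac12\beta_1$ has trace $1$ identically and is positive semidefinite on $\Ball^N$. Each $a_i$ can be written as $4\langle M_i,\varrho(z)\rangle-2$ with $0\preceq M_i\preceq I$. Apply Theorem~\ref{thm:shadow} with accuracy $\delta/4$ and $\zeta=(\delta/4)^\kappa$, call its integer $t_1$, and rescale the indices to $\alpha\in[-2,2]^K$. Put
\[
\pi_\alpha(z)=\langle\Pi_\alpha,\varrho(z)^{\otimes t_1}\rangle .
\]
The tensor power is a sum of matrices $\beta_1^e\,\psi(z)\psi(z)^T$ of degree at most $2t_1$. Hence $\pi_\alpha\in T_{t_1}$, and $\sum_\alpha\pi_\alpha=1$. With $e_\alpha=\sum_i(a_i-\alpha_i)^\kappa$ we have
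\begin{equation}\label{eq:mom}
\sum_\alpha\pi_\alpha e_\alpha\le K(\delta^\kappa+4^\kappa\zeta)\le(2\delta)^\kappa\quad\text{on }\Ball^N .
\end{equation}
Let $K_1=K+s+3$, $t_2=\lceil2C_0^2\delta^{-5}\ln^2K_1\rceil$ and $k=t_1+t_2+\kappa$. This $k$ obeys the stated bound.

\smallskip\noindent\emph{Step 2: duality.}
Let $U=\{p\in\R[z]_{2k}:p\ge J_\lambda-\epsilon\text{ on }\Ball^N\}$, and suppose $\varphi\notin U+Q_k$. Some nonzero linear functional $E$ satisfies $E\varphi\le E(p+q)$ for all $p\in U$ and $q\in Q_k$. It is nonnegative on $Q_k$, so after scaling it is a pseudo-expectation of order $k$. It is also nonnegative on those elements of $\R[z]_{2k}$ that are nonnegative on $\Ball^N$.

Therefore $g\mapsto\inf\{Ep:p\in\R[z]_{2k},\ p\ge g\}$ is a finite sublinear functional on $C(\Ball^N)$ that agrees with $E$ on $\R[z]_{2k}$. By the Hahn--Banach theorem it has a linear minorant with the same value at $J_\lambda$. This minorant is positive, so it is given by a probability measure $\mu_0$, and
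\begin{equation}\label{eq:contra}
Ep=\int p\,d\mu_0\quad(p\in\R[z]_{2k}),\qquad E\varphi\le\int J_\lambda\,d\mu_0-\epsilon .
\end{equation}

\smallskip\noindent\emph{Step 3: conditioning.}
Condition $E$ on $(\pi_\alpha)$, and apply Lemma~\ref{lem:local} with $t=t_2$ to each $E_\alpha$. We get a random pair $(\alpha,E')$, where $E'$ has order $\kappa$ and mean $E$. The left side of \eqref{eq:mom} involves only $z$. So by \eqref{eq:contra}, $\Ex\,E'e_\alpha\le(2\delta)^\kappa$. Repeated use of the Cauchy--Schwarz inequality gives $(E'a_i-\alpha_i)^\kappa\le E'(a_i-\alpha_i)^\kappa$, and hence
\begin{equation}\label{eq:alpha}
\Ex\|E'a-\alpha\|_\infty\le2\delta .
\end{equation}
Likewise, \eqref{eq:mom} gives $\sum_\alpha\pi_\alpha(z)\|a(z)-\alpha\|_\infty\le2\delta$ on $\Ball^N$. Since $\alpha$ has probability $\int\pi_\alpha\,d\mu_0$, it follows from \eqref{eq:FJ} that
\begin{equation}\label{eq:upper}
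\int J_\lambda\,d\mu_0\le\int F(a(z))\,d\mu_0\le\Ex F(\alpha)+2\Lambda\delta .
\end{equation}

\smallskip\noindent\emph{Step 4: rounding.}
Consider the $K_1$ quadratics $a_i$, $h_j(x,v)$, $\varphi$, $\|z\|^2$ and $\|v\|^2$. If $q$ is one of them, viewed as a function of $u$ with quadratic part $u^THu$, then
\[
q(\bar u+\xi)-E'q=\nabla q(\bar u)^T\xi+\xi^TH\xi-\langle H,\Sigma\rangle ,
\]
where $\bar u=\bar u(E')$, $\Sigma=\Sigma(E')$, and $H$ and $\nabla q(\bar u)$ have norm $O(1)$. By Markov's inequality, $\|\Sigma\|\le\delta^2/(C_0\ln K_1)$ with probability at least $1-\delta$. In that case Lemma~\ref{lem:noise} provides a $\xi$ making all these differences $O(\delta)$. The corresponding point $(z,v)$ is within $O(\delta)$ of $\Ball^N\times\Ball^m$, and we let $(z',v')$ be its projection onto this set. In the other case we put $(z',v')=0$.

Let $e$ be the largest of the numbers $|q(z',v')-E'q|$. Since $3\pm q\in T_1$, we always have $e\le6$, and so $\Ex e=O(\delta)$. As $E'h_j\ge0$, the definition of $J_\lambda$ gives $J_\lambda(z')\le E'\varphi+(1+\lambda)e$. By \eqref{eq:FJ},
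\[
F(\alpha)\le E'\varphi+(1+\lambda)e+\epsilon/4+\Lambda\big(e+\|E'a-\alpha\|_\infty\big).
\]
Take expectations and use \eqref{eq:alpha} and \eqref{eq:upper}:
\[
\int J_\lambda\,d\mu_0\le E\varphi+\epsilon/4+O(\Lambda\delta).
\]
By the choice of $\delta$, this contradicts \eqref{eq:contra}. Thus $\varphi\in U+Q_k$, which gives $p$. The last assertion follows because this $p$ is feasible for \eqref{eq:sdp} and every feasible polynomial lies below $J$.
\end{proof}

\begin{remark}
The program \eqref{eq:sdp} selects a polynomial by its integral, and a small $L_1$ error does not control the error near a minimizer of (MPEC). So Theorem~\ref{thm:sdp} bounds the order needed to approximate $J$, but not the number of iterations of the algorithm in \cite{JLP}. To solve (P$_\epsilon$) we use Proposition~\ref{prop:elim} directly.
\end{remark}

\subsection{Solving the $\epsilon$-approximation in quasi-polynomial time}

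We suppose that (MPEC) is feasible, and that $\lambda$ is large enough in the following sense.
\begin{enumerate}
\item[(H2)] \emph{Some $z_*\in A\cap B$ satisfies $f(z_*)\le f_*+\epsilon/2$ and $J_\lambda(z_*)\ge-\epsilon/2$.}
\end{enumerate}
By Lemma~\ref{lem:pen}, every feasible instance satisfies (H2) for some $\lambda$. The value $\lambda=8/\rho$ suffices if the concavity and Slater conditions of that lemma hold at one feasible point with value at most $f_*+\epsilon/2$.

\begin{algorithm}\label{alg}
The input is an instance and rational numbers $\epsilon$ and $\lambda$.
\begin{enumerate}
\item[Step 1:] By Proposition~\ref{prop:elim}, compute $\Psi$ with $J_\lambda\le\Psi\le J_\lambda+\epsilon/4$ on $\Ball^N$.
\item[Step 2:] For each $\gamma\in\frac\epsilon4\mathbb{Z}\cap[-2,3]$, form
\[
\Theta_\gamma(z):=\max_{i,j}\big\{f(z)-\gamma,\ -g_i(z),\ -h_j(z),\ -\Psi(z)-\epsilon/2\big\}.
\]
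Apply Proposition~\ref{prop:elim} with accuracy $\epsilon/8$, now eliminating $z$, to obtain an $\epsilon/4$-minimizer $z_\gamma$ of $\Theta_\gamma$ on $\Ball^N$. Use the same random choices for all $\gamma$.
\item[Step 3:] Among the $z_\gamma$ with $\Theta_\gamma(z_\gamma)\le\epsilon/4$, return one with the least value of $f$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Assume {\rm(H1)} and {\rm(H2)}. With probability at least $3/4$, Algorithm~\ref{alg} returns a feasible point of {\rm(P$_\epsilon$)} with value at most $f_*+\epsilon$. Its running time is
\[
N^{O((\lambda/\epsilon)^{24}\log(r+s+2))}\,L^{O(1)} .
\]
\end{theorem}

\begin{proof}
The two random constructions fail with total probability at most $\epsilon/4+\epsilon/8<1/4$. Suppose both succeed. At a point admitted in Step 3 we have $g_i,h_j\ge-\epsilon/4$ and $J\ge J_\lambda\ge\Psi-\epsilon/4\ge-\epsilon$, so it is feasible for (P$_\epsilon$).

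Since $|f|\le2$ on $\Ball^N$, one of the values $\gamma$ lies in $[f(z_*),f(z_*)+\epsilon/4]$. For it, $\Theta_\gamma(z_*)\le0$. Hence $z_\gamma$ is admitted, and $f(z_\gamma)\le\gamma+\epsilon/4\le f_*+\epsilon$.

For the running time put $\tau=\lambda/\epsilon$ and $\nu=r+s+2$. The functions $\Theta_\gamma$ use the same quadratics and have type $(\nu',K',\Lambda')$ with
\[
\log\nu'=O(\tau^6\log\nu),\qquad\log K'=O(\tau^6\log\nu\log N),\qquad\Lambda'/\epsilon=O(\tau^3).
\]
So Step 2 takes time polynomial in $L$ and in
\[
\exp\big(\tau^{18}(\log K'+\log\nu'\log N)\big)=\exp O(\tau^{24}\log\nu\log N).
\]
The same bound covers Steps 1 and 3.
\end{proof}

\subsection{Lower bounds}

We use the Gap Exponential Time Hypothesis (Gap-ETH) \cite{Din,MR} in its randomized form, with bounded occurrences, which may be assumed by \cite{PY}. It asserts the existence of $\gamma_0\in(0,1)$ and an integer $\Delta$ with the following property. For 3-CNF formulas in $M$ variables, each occurring in at most $\Delta$ clauses, no randomized algorithm running in time $2^{o(M)}$ distinguishes satisfiable formulas from those in which every assignment violates more than $\gamma_0M$ clauses.

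\begin{theorem}\label{thm:hard}
Assume Gap-ETH. There are constants $\epsilon_0,\rho>0$ such that no randomized algorithm running in time $L^{o(\log L)}$ finds, with probability at least $3/4$, a feasible point of {\rm(P$_{\epsilon_0}$)} for every feasible instance that satisfies {\rm(H1)} and in which each $h_j$ is affine in $v$ with $h_j(\cdot,0)\ge\rho$.
\end{theorem}

These instances satisfy (H2) with the constant $\lambda=8/\rho$, so Theorem~\ref{thm:alg} solves them in time $L^{O(\log L)}$.

\begin{proof}
Given a formula, put $t=\lceil\sqrt M\,\rceil$ and divide its variables into $t$ blocks of size at most $t$. Each clause shares a block with fewer than $3\Delta t$ other clauses. So we can colour the clauses greedily with $m=3\Delta t$ colours in such a way that clauses of one colour meet disjoint sets of blocks. Each colour then involves at most $3t$ variables. Fix a rational $\eta$ with $0<\eta\le\gamma_0/(48\Delta)$.

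\smallskip\noindent\emph{The instance.}
Introduce a variable $x_{l,\alpha}$ for each block $l$ and each assignment $\alpha$ of that block, and put $p_l=\sum_\alpha x_{l,\alpha}^2$. For a colour $b$, let $\sigma$ range over those assignments of its variables that satisfy all its clauses. Let $d_{b,\sigma}(x)$ be the sum of the $x_{l,\alpha}^2$ for which $\alpha$ contradicts $\sigma$. Define $A$ by
\[
\|z\|^2\le1,\qquad\sum_{l\in S}p_l\ge|S|/t\quad\text{for every set $S$ of blocks}.
\]
Write $u=2v$, and let $\mathcal N$ be the grid $\frac1{10}$-net of $\Ball^m$. Define $B(x)$ by
\[
a^Tu\le\|a\|_\infty+\tfrac1{10}\quad(a\in\mathcal N),\qquad\pm u_b\le\tfrac14+d_{b,\sigma}(x)/\eta\quad(\text{all }b,\sigma).
\]
Finally, put $f=0$ and $\varphi=\frac12-\|u\|^2$. If $v\in B(x)$ is nonzero, choosing $a$ within $\frac1{10}$ of $u/\|u\|$ gives
\begin{equation}\label{eq:spike}
\tfrac9{10}\|u\|^2\le\|u\|_\infty+\tfrac15\|u\| .
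\end{equation}
In particular $\|u\|\le4/3$, so $B(x)\subset\Ball^m$. All the data have norm at most an integer $C_1=O(1/\eta)$. After division by $C_1$ they satisfy (H1) and the condition on the $h_j$, with $\rho=1/(10C_1)$. Put $\epsilon_0=\eta/C_1$. The instance has length $L=2^{O(t)}$ and is built in time $2^{O(t)}$, with constants depending on $\Delta$ and $\gamma_0$. We continue with the unscaled data.

\smallskip\noindent\emph{A satisfiable formula gives a feasible instance.}
Put $x_{l,\alpha}=t^{-1/2}$ if $\alpha$ is the restriction of a fixed satisfying assignment, $x_{l,\alpha}=0$ otherwise, and $y=0$. Then $z\in A\cap B$, and every colour has a $\sigma$ with $d_{b,\sigma}(x)=0$. So $\|u\|_\infty\le\frac14$ on $B(x)$, and \eqref{eq:spike} gives $\|u\|^2<\frac12$. Thus $z$ is feasible.

\smallskip\noindent\emph{A feasible point of {\rm(P$_{\epsilon_0}$)} gives a good assignment.}
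At such a point, $\varphi\ge-\eta>-\frac12$ on $B(x)$. So the $b$-th unit vector is not an admissible $u$. The only constraints it can violate are the upper bounds on $u_b$. Therefore
\begin{equation}\label{eq:test}
\text{every $b$ has a $\sigma_b$ with }d_{b,\sigma_b}(x)<\eta,\qquad\sum_{l\in S}p_l\ge\frac{|S|}t-\eta\ \text{ for all }S.
\end{equation}
Now let $x$ be any point satisfying \eqref{eq:test}. By the second condition, at most $2\eta t$ blocks have $p_l<1/(2t)$. Assign those blocks arbitrarily. In every other block choose $\alpha$ with probability $x_{l,\alpha}^2/p_l$. The expected number of blocks that contradict $\sigma_b$ is at most $2\eta t+2t\,d_{b,\sigma_b}(x)\le4\eta t$. Each violated clause of colour $b$ meets such a block, and different clauses meet different blocks. So some assignment violates at most $4\eta tm=12\Delta\eta t^2\le\gamma_0M$ clauses.

Run the supposed algorithm up to its time bound, and accept if its output satisfies \eqref{eq:test}. This distinguishes the two kinds of formulas in time $2^{o(t^2)}=2^{o(M)}$.
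\end{proof}

We end with two examples that need no complexity hypothesis.

\begin{example}
The product $\log\nu\log m$ in Theorem~\ref{thm:affine} is necessary. Index the coordinates of $v$ by the pairs $(l,\alpha)\in\{1,\dots,t\}\times\{0,1\}^t$. For $i\le t$ and $\sigma\in\{0,1\}^t$, let $v^TH_{i,\sigma}v$ be the sum of the $v_{l,\alpha}^2$ with $\alpha_i\ne\sigma_l$. Encode a binary $t\times t$ matrix by the unit vector with $v_{l,\alpha}=t^{-1/2}$ when $\alpha$ is its $l$-th row. Then $v^TH_{i,\sigma}v$ is the relative Hamming distance from $\sigma$ to the $i$-th column.

By the Gilbert--Varshamov bound, there are at least $2^{ct^2}$ matrices that pairwise differ in at least a quarter of their entries, for an absolute $c>0$. Any two of them are separated by at least $1/4$ on some $H_{i,\sigma}$. Taking $z=0$ and $\epsilon<1/8$, we get $|\cC|\ge2^{ct^2}$, while $\log\nu$ and $\log m$ are $O(t)$.
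\end{example}

\begin{example}
The order in Theorem~\ref{thm:sdp} must grow at least like $\log s$. Take unit vectors $a_1,\dots,a_{s-2}\in\R^n$, with $n=O(\log s)$ and pairwise inner products at most $\frac12$. For a set $S$ of indices let $m=1$, $\varphi=v$ and
\[
B(x)=\{v\in[0,1]: v\ge\tfrac12a_j^Tx\ \text{ for }j\in S\}.
\]
After halving the constraints, (H1) holds with $A=\Ball^N$, and the Slater point $v=\frac34$ shows that $J_\lambda=J$ for $\lambda=64$. We have $J(a_i,0)=\frac12$ for $i\in S$ and $J(a_i,0)\le\frac14$ otherwise. Suppose polynomials of degree $2k$ approximate all these functions within $\epsilon<1/8$. After subtracting $\frac38$, they realize every sign pattern on $s-2$ points. Hence $\binom{n+2k}{n}\ge s-2$, which forces $k\ge c\log s$ for large $s$ and an absolute $c>0$.
\end{example}

\section{Conclusions}\label{sec:concl}

For quadratic data on a ball, at fixed accuracy and fixed penalty parameter, an equilibrium constraint does not make the cost exponential in the dimension or in the number of constraints. SDP relaxations of polylogarithmic order approximate the value function when the penalty is exact. Under (H2) the perturbed program is solved in time $L^{O(\log L)}$, which is optimal under Gap-ETH.

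We have not tried to optimize the powers of $\lambda/\epsilon$, and Algorithm~\ref{alg} is not meant for implementation as it stands. The right power of the logarithm in Theorem~\ref{thm:sdp} is open. So is the case of higher degree: a polynomial MPEC can be made quadratic by adding variables, but $\lambda/\epsilon$ then depends on the dimension in general.

\end{document}
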